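\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title{Cone Lifts and Factorizations without Properness}
\author{Claude}
\date{Autonomous unpublished manuscript}

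\begin{document}

\begin{abstract}
Gouveia, Parrilo and Thomas proved that a proper lift of a convex body to a cone $K$ gives a $K$-factorization of its slack operator, and that a factorization gives a lift. They removed properness for nice cones and left the general case open. We settle that case. For every closed convex cone, lifts are equivalent to factorizations in which the dual factor may pass to a limit. Our main theorem determines when the limit is unnecessary: lifts and factorizations are equivalent over all linear slices of the cones $K\times\RR^N_+$ if and only if $K$ is nice. If $K$ is not nice, some polytope has a lift to such a slice while its polar has no lift to the dual cone. Hence the nice cones form the largest class, closed under products and slices, on which the factorization theorem is an equivalence. We also give an exact criterion for a single cone, and apply it to exponential, copositive and completely positive cones.
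\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many useful descriptions of convex sets live entirely in the boundary of a cone. Consider the cone $\COP_3$ of $3\times3$ copositive matrices. Its affine slice
\[
\{Y\in\COP_3 : Y_{11}=Y_{22}=0,\ \ Y_{12}+Y_{13}+Y_{23}+Y_{33}=1\}
\]
misses the interior of the cone and is a tetrahedron, since copositivity here just says that the four remaining entries are nonnegative. Experience with linear and semidefinite programming suggests two consequences. The slack matrix of the tetrahedron should factor through $\COP_3$ and its dual, and the polar tetrahedron should be a projection of a slice of the dual cone. We will see that both statements are false.

In general, a \emph{$K$-lift} of a convex body $C$ is a representation $C=\pi(K\cap L)$, where $K$ is a closed convex cone, $L$ is an affine space and $\pi$ is linear. The lift is \emph{proper} if $L$ meets the relative interior of $K$. Extending a theorem of Yannakakis \cite{Yan}, Gouveia, Parrilo and Thomas \cite[Theorem~2.4]{GPT} proved the following implications for the slack operator $S_C$:
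\[
C\text{ has a proper $K$-lift}\ \Longrightarrow\ S_C\text{ is $K$-factorizable}\ \Longrightarrow\ C\text{ has a $K$-lift}.
\]
They reversed the second implication when $K$ is \emph{nice}, and left open whether this can be done for other cones. This raises two questions.

\begin{enumerate}
\item \emph{Which property of $S_C$ is equivalent to the existence of a $K$-lift, when nothing is assumed about the lift or the cone?}
\item \emph{For which cones is that property ordinary $K$-factorizability?}
\end{enumerate}

We answer both. Conic formulations normally allow extra variables and linear constraints, so with $K$ one should admit all linear slices of the cones $K\times\RR^N_+$. Our main result is that lifts and factorizations are equivalent over all of these cones \emph{if and only if} $K$ is nice, and that polytopes already detect every failure. The difficulty is that a factorization need not come from the lift we started with, so all other lifts have to be excluded while nothing is known about the shape of $K$. Our tool is a construction that makes a prescribed lift rigid by adding generic linear inequalities.

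Section~\ref{sec:general} treats an arbitrary cone. Theorem~\ref{thm:limit} answers Question~(1): a lift exists exactly when $S_C$ is a limit of factorizations with a common primal factor. Proposition~\ref{prop:criterion} reduces Question~(2), for a single cone, to a condition on its faces. Both follow from \cite{GPT} by short convexity arguments.

Section~\ref{sec:nice} proves the main result, Theorem~\ref{thm:main}. The theorem also shows that niceness is the exact condition under which polars of liftable sets lift to the dual cones. That rule is stated without a hypothesis in \cite[Proposition~2.8(2)]{GPT}, and it needs one. Corollary~\ref{cor:largest} identifies the nice cones as the largest class closed under products and slices on which properness can be dropped. Corollary~\ref{cor:exposed} shows that facial exposedness is not enough.

In Section~\ref{sec:products} we allow products but not slices. Then properness can be dropped beyond the nice case, namely for all products of nice cones and cones of dimension at most three. This includes products of exponential cones. On the other hand, there is a six-dimensional cone $K$ and a body with a $K$-lift whose slack operator factors through no power of $K$. Section~\ref{sec:applications} returns to the opening example, and shows that copositive and completely positive lifts always give factorizations if the matrix size is allowed to grow.

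The factorization theorem has been extended to noncompact sets by Wang and Zhi \cite{WZ} and to operator systems by Dannem\"uller and Netzer \cite{DN}; see \cite{FGPST} for a survey. These extensions keep a properness hypothesis. In lower bound arguments one avoids it by passing to a face of the cone, as in \cite{GPT,Sau}. To our knowledge, the best earlier result that keeps the cone fixed is the sufficiency of niceness in \cite[Corollary~2.6]{GPT}.

Nice cones come from the facial reduction method of Borwein and Wolkowicz \cite{BW}. Pataki \cite{Pat} proved that they are facially exposed, and Roshchina \cite{Ros} disproved the converse. Conditions for niceness in terms of dual faces, facial reduction sequences and tangent cones appear in \cite{Pat,LP,RT}. They concern the dual certificates of a given conic system, whereas Theorem~\ref{thm:main} concerns which sets can be represented at all.

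\section{Lifts to an arbitrary cone}\label{sec:general}

A \emph{cone} will always be a closed convex cone $K$ in a finite-dimensional real vector space $V$. Its dual $K^*$ consists of the linear forms on $V$ that are nonnegative on $K$. A cone is \emph{regular} if it is pointed and full-dimensional, and a \emph{linear slice} of $K$ is its intersection with a linear subspace. We use three standard facts \cite[Corollary~16.3.2 and Section~18]{Roc}.
\begin{enumerate}
\item[(F1)] If the image of a linear map $T$ meets $\ri K$, then $(T^{-1}K)^*=\{b\circ T: b\in K^*\}$.
\item[(F2)] A face $F$ of $K$ equals $K\cap\spn F$. The restrictions to $\spn F$ of elements of $K^*$ are dense among the forms on $\spn F$ that are nonnegative on $F$.
\item[(F3)] A nonempty convex subset of $K$ meets the relative interior of the smallest face containing it.
\end{enumerate}
The cone $K$ is \emph{nice} if $K^*+F^\perp$ is closed for every face $F$. By (F2), this means that every form on $\spn F$ that is nonnegative on $F$ extends to an element of $K^*$. Polyhedral cones and positive semidefinite cones are nice. Products and intersections of nice cones are nice \cite[Proposition~5 and its proof]{Pat}, and hence so are linear slices of nice cones.

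As in \cite{GPT}, a \emph{convex body} is a compact convex set $C\subset\RR^n$, $n\ge1$, with the origin in its interior. Polytopes are assumed to be convex bodies. The \emph{slack operator} of $C$ is $S_C(x,y)=1-\ip xy$ on $\ext(C)\times\ext(C^\circ)$, where $C^\circ$ is the polar. It is \emph{$K$-factorizable} if $S_C(x,y)=\ip{A(x)}{B(y)}$ for some maps $A:\ext(C)\to K$ and $B:\ext(C^\circ)\to K^*$, with no regularity required. Lifts, factorizations and niceness are unaffected by replacing $V$ with $\spn K$.

\begin{theorem}[{\cite[Theorem~2.4 and Corollary~2.6]{GPT}}]\label{thm:GPT}
If $S_C$ is $K$-factorizable, then $C$ has a $K$-lift. The converse holds if the lift is proper or if $K$ is nice.
\end{theorem}

The converse can fail already in dimension four.

\begin{example}\label{ex:smooth}
For a convex body $C\subset\RR^n$, let $\Omega\subset\RR^{n+1}$ be the Minkowski sum of $C\times\{0\}$ and the unit ball, and put $K_C=\cone(\{1\}\times\Omega)\subset\RR^{n+2}$. The points of $\Omega$ with last coordinate $1$ form a copy of $C$, so $C$ has a $K_C$-lift. Each boundary point of $\Omega$ lies on a ball contained in $\Omega$, and so has only one supporting hyperplane. Thus $K_C$ is \emph{smooth}: for each nonzero $a\in K_C$, the elements of $K_C^*$ vanishing at $a$ lie on a single ray.

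Let $C$ be a triangle. With a suitable ordering, $S_C$ is a $3\times3$ diagonal matrix with positive diagonal. In a factorization $\ip{a_i}{b_j}$ of it, $b_2$ and $b_3$ would be linearly independent and would vanish at $a_1\ne0$. So $S_C$ is not $K_C$-factorizable.
\end{example}

What is lost is only the attainment of the dual factor. In the spirit of Duffin's asymptotic duality \cite{Duf}, passing to a limit gives an equivalence for all cones.

\begin{theorem}\label{thm:limit}
For every convex body $C$ and every cone $K$, the following are equivalent.
\begin{enumerate}
\item $C$ has a $K$-lift.
\item There are maps $A:\ext(C)\to K$ and $e:\ext(C)\to\RR_+$, and for each $\varepsilon>0$ a map $B_\varepsilon:\ext(C^\circ)\to K^*$, such that
\[
\ip{A(x)}{B_\varepsilon(y)}=S_C(x,y)+\varepsilon\,e(x)\quad\text{for all }x,y.
\]
\item There is a map $A:\ext(C)\to K$ such that each function $S_C(\cdot,y)$ is the pointwise limit of a sequence $\ip{A(\cdot)}{b_k}$ with $b_k\in K^*$.
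\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). By (F3), $C$ has a proper lift to a face $F$ of $K$. Theorem~\ref{thm:GPT} gives an $F$-factorization $A,B$, where we take $F^*$ in the dual of $\spn F$. The restrictions of elements of $K^*$ form a convex set with closure $F^*$, so they include all of $\ri F^*$. Choose $u\in K^*$ whose restriction $\bar u$ lies in $\ri F^*$. Then $B(y)+\varepsilon\bar u\in\ri F^*$ extends to some $B_\varepsilon(y)\in K^*$, and (2) holds with $e(x)=\ip{A(x)}u$.

Clearly (2) implies (3). Assume (3), and let $U$ be the span of the image of $A$. For each $y$, the forms $b_k$ converge on a spanning subset of $U$, and hence on $U$. Their limit $B(y)$ is nonnegative on $K\cap U$. So $S_C$ is $(K\cap U)$-factorizable. By Theorem~\ref{thm:GPT}, $C$ has a $(K\cap U)$-lift, which is a $K$-lift.
\end{proof}

We now ask when the limit can be omitted. It is convenient to homogenize.

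\begin{definition}
A cone $K$ has the \emph{factorization property} if $S_C$ is $K$-factorizable for every convex body $C$ that has a $K$-lift. For cones $D$ and $K$, write $D\preceq K$ if there are maps $A:D\to K$ and $B:D^*\to K^*$ with $\ip{A(w)}{B(\gamma)}=\ip w\gamma$ for all $w,\gamma$.
\end{definition}

Put $\widehat C=\cone(\{1\}\times C)$. A regular cone $D$ of dimension at least two is isomorphic to $\widehat C$ for some convex body $C$, which is a polytope if $D$ is polyhedral. If $D$ is a linear image of a linear slice of $K$, then setting the first coordinate of $\widehat C$ equal to $1$ gives a $K$-lift of $C$.

\begin{lemma}\label{lem:calculus}
\leavevmode
\begin{enumerate}
\item $S_C$ is $K$-factorizable if and only if $\widehat C\preceq K$.
\item $C$ has a $K$-lift if and only if $\widehat C\preceq F$ for some face $F$ of $K$.
\item The relation $\preceq$ is transitive and is preserved by taking products on both sides.
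\item If the cone $D$ is a linear image of $K$, or the preimage of $K$ under a linear map whose image meets $\ri K$, then $D\preceq K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cones $\widehat C$ and $\widehat C^*$ are generated by the vectors $(1,x)$, $x\in\ext(C)$, and $(1,-y)$, $y\in\ext(C^\circ)$. A factorization on generators extends once we fix an expression of each element as a nonnegative combination of them. This proves (1). Then (2) follows from Theorem~\ref{thm:GPT}, (F2) and (F3). For (3), compose the maps or take their products. In the first case of (4), let $A$ choose preimages and let $B$ pull back forms. In the second, let $A$ be the given linear map and obtain $B$ from (F1).
\end{proof}

\begin{proposition}\label{prop:criterion}
A cone $K$ has the factorization property if and only if $F\preceq K$ for every face $F$ of $K$.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:calculus}(1)--(3). For necessity, write $F=F_0\oplus\Lambda$, where $\Lambda=K\cap(-K)$ and $F_0$ is the intersection of $F$ with a complement of $\Lambda$. Then $F_0$ is a pointed linear slice of $K$, and $F\preceq F_0$ by Lemma~\ref{lem:calculus}(4). It remains to show that $F_0\preceq K$. If $\dim F_0\ge2$, then $F_0\cong\widehat C$ for a body $C$ with a $K$-lift, and the factorization property applies. If $F_0$ is a ray $\RR_+a$, then $-a\notin K$, so some $b\in K^*$ has $\ip ab=1$, which suffices. The case $F_0=\{0\}$ is trivial.
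\end{proof}

\section{Nice cones and lifts of polytopes}\label{sec:nice}

Let $\E(K)$ be the family of cones isomorphic to a linear slice of $K\times\RR^N_+$ for some $N\ge0$. Each member is regarded as a full-dimensional cone in its span. Here is the main result.

\begin{theorem}\label{thm:main}
For a cone $K$, the following are equivalent.
\begin{enumerate}
\item $K$ is nice.
\item For every $K'\in\E(K)$, a convex body $C$ has a $K'$-lift if and only if $S_C$ is $K'$-factorizable.
\item For every $K'\in\E(K)$, a polytope $P$ has a $K'$-lift if and only if $S_P$ is $K'$-factorizable.
\item For every $K'\in\E(K)$ and every polytope $P$ with a $K'$-lift, the polar $P^\circ$ has a $(K')^*$-lift.
\end{enumerate}
\end{theorem}

The work lies in showing that (4) implies (1). We first record what a lift of the polar provides.

\begin{definition}
Let $K\subset V$ be a cone and $D\subset\RR^n$ a regular cone. A \emph{weak $K$-factorization} of $D$ consists of a face $\Phi$ of $K^*$ and maps $A:D\to V$ and $B:D^*\to\Phi$ such that
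\[
\ip{A(w)}{B(\gamma)}=\ip w\gamma\quad\text{and}\quad\ip{A(w)}b\ge0
\qquad(w\in D,\ \gamma\in D^*,\ b\in\Phi).
\]
A \emph{presentation} of $D$ by $K$ is a subspace $W\subset V$ together with a linear map $p:W\to\RR^n$ such that $p(K\cap W)=D$. A weak factorization is \emph{compatible} with $(W,p)$ if $A(w)\in W$ and $p(A(w))=w$ for all $w\in D$.
\end{definition}

If $C^\circ$ has a $K^*$-lift, then $\widehat C$ has a weak $K$-factorization. Indeed, Lemma~\ref{lem:calculus}(2) gives $\widehat C^*\cong\widehat{C^\circ}\preceq\Phi$ for a face $\Phi$ of $K^*$. The points $A(w)$ need not lie in $K$. However, since $\Phi$ is a face, we have the following rule.
\begin{enumerate}
\item[($*$)] If $B(\gamma)$ is a sum of elements of $K^*$, then every summand lies in $\Phi$ and is nonnegative on the image of $A$.
\end{enumerate}

The proof has two parts. Proposition~\ref{prop:test} turns a failure of niceness into a presentation that has no compatible weak factorization. Proposition~\ref{prop:rigid} then removes the word ``compatible''.

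\begin{proposition}\label{prop:test}
Suppose that $K$ is not nice. Then some nonzero regular polyhedral cone $D$ has a presentation by a cone $K_1=K\times\RR^{N_1}_+$ with which no weak $K_1$-factorization of $D$ is compatible.
\end{proposition}

\begin{proof}
Choose a face $F$ and a form $y$ on $\spn F$ that is nonnegative on $F$ but does not extend to an element of $K^*$. Since $y\neq0$, it is positive on $\ri F$. So $\spn F$ has a basis $a_1,\dots,a_r\in F$ with $y(a_i)=1$. If $\mu_1,\dots,\mu_r$ is the dual basis, then $y=\sum_i\mu_i$. Put $\ell=r+2$ and
\[
D=\Big\{(s,u)\in\RR\times\RR^{r\times\ell} : u\ge0,\ \ 0\le s\le\sum_{i}\min_j u_{ij}\Big\}.
\]
This is a regular polyhedral cone. Let $K_1=K\times\RR_+^{r\times\ell}\times\RR_+^{r\times\ell}$, and set
\[
W=\{(x,u,v): x\in\spn F,\ v_{ij}=u_{ij}-\mu_i(x)\text{ for all }i,j\},\qquad p(x,u,v)=(y(x),u).
\]
On $K_1\cap W$ we have $x\in F$ and $\mu_i(x)\le\min_ju_{ij}$, so $p(K_1\cap W)\subset D$. Conversely, $(s,u)\in D$ is obtained from $x=\theta\sum_i(\min_ju_{ij})a_i\in F$ for a suitable $\theta\in[0,1]$. Thus $(W,p)$ is a presentation of $D$.

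Suppose that $\Phi,A,B$ is a compatible weak factorization. For $w=(s,u)\in D$ we may write $A(w)=(x(w),u,v(w))$, where $y(x(w))=s$. If $B(\gamma)=(\kappa,\alpha,\beta)$, then $\kappa\in K^*$, $\alpha,\beta\ge0$, and
\begin{equation}\label{eq:test}
\gamma(w)=\kappa(x(w))+\sum_{i,j}\alpha_{ij}u_{ij}+\sum_{i,j}\beta_{ij}v_{ij}(w)\qquad(w\in D).
\end{equation}
By ($*$), every term on the right is nonnegative. Call $(i,j)$ \emph{active} if $v_{ij}(w)\ge0$ for all $w\in D$. Then $\beta_{ij}=0$ unless $(i,j)$ is active. Write $\mathbf 1$ for the all-ones matrix.

We claim that each row $i$ contains at least two active pairs. For any $j_1,\dots,j_r$, the form $\gamma=\sum_iu_{ij_i}-s$ lies in $D^*$. It vanishes at $(r,\mathbf 1)\in D$, so $\alpha=0$ in \eqref{eq:test}. As a function on $D$, it therefore lies in the span of the active coordinates of $u$ and the $r$ functions $\mu_1(x(\cdot)),\dots,\mu_r(x(\cdot))$. Fix $i$. Taking differences of such forms shows that this span contains the $r+1$ functions $u_{ij}-u_{i1}$, $2\le j\le\ell$. Hence some nontrivial combination of them is a combination of active coordinates alone. Its coefficients on $u_{i1},\dots,u_{i\ell}$ sum to zero, so at least two are nonzero. The coordinates are linearly independent on $D$, and the claim follows.

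Now apply \eqref{eq:test} to $\gamma=s$. Evaluating at $(0,\mathbf 1)$ gives $\alpha=0$. Given $(i,j)$, choose an active pair $(i,j')$ with $j'\ne j$, and let $w=(0,u)$, where $u_{ij}=1$ and all other entries vanish. Then $v_{ij}(w)=v_{ij'}(w)+1>0$ and $\gamma(w)=0$, so $\beta_{ij}=0$. Therefore $\kappa(x(w))=s$ on all of $D$.

Finally, let $w=(1,u)$, where row $i$ of $u$ consists of ones and the other rows vanish. Since every row has an active pair, $\mu_i(x(w))\le1$ and $\mu_l(x(w))\le0$ for $l\ne i$. These numbers sum to $1$, so $x(w)=a_i$. Hence $\kappa(a_i)=1=y(a_i)$ for every $i$. Thus $\kappa\in K^*$ extends $y$, a contradiction.
\end{proof}

For the second part we need to know that generic hyperplanes cannot be matched with each other in an unexpected way. Counting transcendence degree is a familiar method for generic polygons \cite{FRT}, and we borrow it here. Write $[N]=\{1,\dots,N\}$.

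\begin{lemma}\label{lem:generic}
Let $f_1,\dots,f_N$ be linear forms on $\RR^d$ whose $dN$ coefficients are algebraically independent over $\QQ$. Let $Q,R:X\to\RR^d$ be linear maps with $\dim X\le d$ and $\rank R\ge2$. Suppose that $I\subset[N]$ has more than $4d^2$ elements, that $\sigma:I\to[N]$ is injective, and that
\[
f_{\sigma(i)}\circ Q=\lambda_i\,f_i\circ R\ne0\quad\text{with }\lambda_i>0\qquad(i\in I).
\]
Then $Q=\lambda R$ for some $\lambda>0$.
\end{lemma}

\begin{proof}
Fix a basis of $X$, and let $\FF$ be the field generated by the matrix entries of $Q$ and $R$. Its transcendence degree over $\QQ$ is at most $2d^2$. So after discarding at most $2d^2$ of the $dN$ coefficients, the rest are algebraically independent over $\FF$. At most $2d^2$ forms lose a coefficient. Since $|I|>4d^2$ and $\sigma$ is injective, there is $i\in I$ such that neither $f_i$ nor $f_{\sigma(i)}$ does.

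For basis vectors $a,a'$ of $X$, the equation
\begin{equation}\label{eq:minor}
f(Qa)\,f'(Ra')=f(Qa')\,f'(Ra)
\end{equation}
is polynomial over $\FF$ in the coefficients of $f$ and $f'$, and it holds for $(f,f')=(f_{\sigma(i)},f_i)$. If $\sigma(i)\ne i$, it must hold for all $f,f'$. Then $f\circ Q$ and $f'\circ R$ are always linearly dependent. As $\rank R\ge2$, this forces $Q=0$, contrary to the hypothesis.

So $\sigma(i)=i$, and \eqref{eq:minor} holds whenever $f=f'$. By bilinearity,
\[
(Qa)(Ra')=(Qa')(Ra)\qquad\text{for all }a,a'\in X,
\]
where vectors of $\RR^d$ are viewed as linear polynomials in $f$. Choose $a_1,a_2$ with $Ra_1,Ra_2$ linearly independent. Then $Ra_1$ divides $(Qa_1)(Ra_2)$ but not $Ra_2$, so $Qa_1=\lambda Ra_1$ for some $\lambda\in\RR$. Taking $a'=a_1$ and cancelling $Ra_1$ gives $Q=\lambda R$. Finally $\lambda=\lambda_i>0$, because $f_i\circ R\ne0$.
\end{proof}

\begin{proposition}\label{prop:rigid}
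Let $K\subset V$ be a full-dimensional cone, and let $(W,p)$ be a presentation by $K$ of a regular cone $D\subset\RR^n$, $n\ge1$. There are a cone $K'\in\E(K)$ and a regular cone $D'$ of dimension at least two with the following properties.
\begin{enumerate}
\item $D'$ has a presentation by $K'$, and $D'$ is polyhedral if $D$ is.
\item If $D'$ has any weak $K'$-factorization, then $D$ has a weak $K$-factorization compatible with $(W,p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put
\[
m=\dim V,\qquad k=2m+1,\qquad d=m+n+k,\qquad N=4d^2+2m.
\]
Extend $p$ linearly to $V$, and choose a linear map $\tau:V\to\RR^m$ with kernel $W$. We choose forms $f_1,\dots,f_N$ on $\RR^d=\RR^m\times\RR^n\times\RR^k$ so that, with $g_i(z)=f_i(0,0,z)$:
\begin{enumerate}
\item[(a)] their $dN$ coefficients are algebraically independent over $\QQ$;
\item[(b)] for each $J\subset[N]$ with $|J|\le m$, there is $z_J\in\RR^k$ with $g_j(z_J)=0$ for $j\in J$ and $g_j(z_J)>0$ for $j\notin J$.
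\end{enumerate}
To do so, start as for cyclic polytopes. Identify $\RR^k$ with the polynomials in $t$ of degree at most $2m$, let $g_i$ be evaluation at $i$, and take $z_J=\prod_{j\in J}(t-j)^2$. The forms $g_j$, $j\in J$, are independent, so their common kernel varies continuously with them, and (b) survives small perturbations. The tuples satisfying (a) are dense, so we can arrange both conditions. By (a), any $k$ of the $g_i$ are linearly independent.

Define $\varphi_i(x,z)=f_i(\tau x,px,z)$ and $h_i(w,z)=f_i(0,w,z)$, and set
\begin{align*}
K'&=\{(x,z)\in K\times\RR^k:\varphi_i(x,z)\ge0\text{ for all }i\},\\
D'&=\{(w,z)\in D\times\RR^k:h_i(w,z)\ge0\text{ for all }i\}.
\end{align*}
The map $(x,z)\mapsto(x,\varphi_1(x,z),\dots,\varphi_N(x,z))$ is injective. Its image meets the interior of $K\times\RR_+^N$, as we see by taking $x$ interior to $K$ and $z$ a large multiple of $z_\emptyset$. Hence $K'$ is full-dimensional in $V\times\RR^k$ and belongs to $\E(K)$. By (F1), the elements of $(K')^*$ are the forms
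\begin{equation}\label{eq:dual}
\kappa+\sum_j\alpha_j\varphi_j,\qquad\kappa\in K^*,\ \alpha_j\ge0,
\end{equation}
where $\kappa$ acts on the $V$-component. The cone $D'$ is the image of $K'\cap(W\times\RR^k)$ under $p\times\mathrm{id}$. It is polyhedral if $D$ is, and it is pointed because $D$ is pointed and the $g_i$ have no common nonzero zero.

For $|J|\le m$, let $E_J$ be the common kernel of the $h_j$, $j\in J$, and put $D_J=D'\cap E_J$. Then $\dim E_J=n+k-|J|$. For each $w\in D$ there is a point
\[
s_J(w)=(w,z)\in D_J\quad\text{with }h_i(w,z)>0\text{ for all }i\notin J.
\]
To find it, solve the equations $h_j(w,z)=0$, $j\in J$, for $z$, and add a large multiple of $z_J$. Taking $w$ interior to $D$ shows that $D_J$ spans $E_J$. In particular $D'$ is regular, and (1) holds. Since any $2m+1$ of the $h_i$ are independent, we also have:
\begin{enumerate}
\item[(c)] if $|J|\le m$, then any $m+1$ of the forms $h_i$, $i\notin J$, are linearly independent on $E_J$.
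\end{enumerate}
Now let $\Phi',A',B'$ be a weak $K'$-factorization of $D'$. We prove (2) in three steps.

\smallskip
\emph{Step 1: choosing a face of $D'$.} Since $D'$ is pointed, $(D')^*$ contains a basis $\gamma_1,\dots,\gamma_{n+k}$ of the linear forms. Define a linear map $\rho:V\times\RR^k\to\RR^n\times\RR^k$ by $\gamma_l\circ\rho=B'(\gamma_l)$ for all $l$. Then $\rho\circ A'$ is the identity on $D'$. For $|J|\le m$, put $X_J=\spn A'(D_J)$. Then $\rho(X_J)=E_J$, and we set
\[
\delta(J)=\dim(X_J\cap\ker\rho)=\dim X_J-\dim E_J.
\]
This nonnegative integer does not increase when $J$ grows, and $\delta(\emptyset)\le m-n\le m-1$. Starting from $\emptyset$, add one index at a time for as long as some index lowers $\delta$. We reach a set $J$ with $|J|\le m-1$ such that $\delta(J\cup\{i\})=\delta(J)$ for every $i\notin J$.

Fix this $J$ and write $X=X_J$. For $i\notin J$, the space $X_{J\cup\{i\}}$ has codimension one in $X$. It is therefore the kernel of the nonzero form $h_i\circ\rho|_X$.

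\smallskip
\emph{Step 2: on this face, $A'$ follows the given presentation.} Let $i\notin J$, and write $B'(h_i)$ in the form \eqref{eq:dual}. The sum agrees with $h_i\circ\rho$ on the image of $A'$, so it vanishes on $A'(D_{J\cup\{i\}})$. By ($*$), each summand vanishes there too. By Step~1, each summand restricts on $X$ to a multiple of $h_i\circ\rho$. The multipliers add up to $1$, so one of them is positive.

The forms on $V$ restrict to a space of forms on $X$ of dimension at most $m$. By (c), and since $\rho(X)=E_J$, the summand $\kappa$ can have a positive multiplier for at most $m$ indices $i$. Let $I$ be the set of the other indices outside $J$. Then $|I|\ge N-(m-1)-m>4d^2$. For each $i\in I$ there are $\sigma(i)\in[N]$ and $\lambda_i>0$ with
\[
\varphi_{\sigma(i)}=\lambda_i\,h_i\circ\rho\ne0\quad\text{on }X.
\]
By (c), $\sigma$ is injective. Apply Lemma~\ref{lem:generic} to the maps $Q(x,z)=(\tau x,px,z)$ and $R(x,z)=(0,\rho(x,z))$ on $X$. This is allowed because $\dim X\le m+k\le d$ and $\rank R=\dim E_J\ge2$. We obtain $Q=\lambda R$ with $\lambda>0$. Consequently, if $(w,z)\in D_J$ and $x$ is the $V$-component of $A'(w,z)$, then
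\begin{equation}\label{eq:aligned}
x\in W,\qquad px=\lambda w,\qquad \varphi_j(A'(w,z))=\lambda h_j(w,z)\ \text{ for all }j\in[N].
\end{equation}

\smallskip
\emph{Step 3: discarding the new inequalities.} Regard $K^*$ as a subset of $(K')^*$, and put $\Phi=\Phi'\cap K^*$. This is a face of $K^*$. For $w\in D$, let $A(w)$ be $\lambda^{-1}$ times the $V$-component of $A'(s_J(w))$. Every element of $\Phi$ is nonnegative at $A(w)$. By \eqref{eq:aligned}, $A(w)\in W$ and $p(A(w))=w$.

Regard $\gamma\in D^*$ as an element of $(D')^*$ that does not depend on $z$, and write $B'(\gamma)$ in the form \eqref{eq:dual}. Then $\kappa\in\Phi$ by ($*$). The form $\gamma$ vanishes at $(0,z_J)\in D_J$, so all summands vanish at $A'(0,z_J)$. By \eqref{eq:aligned}, this gives $\alpha_j\lambda g_j(z_J)=0$, so $\alpha_j=0$ for $j\notin J$. The forms $\varphi_j$ with $j\in J$ vanish on $A'(D_J)$, again by \eqref{eq:aligned}. Hence
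\[
\ip w\gamma=\ip{A'(s_J(w))}{B'(\gamma)}=\ip{A(w)}{\lambda\kappa}\qquad(w\in D).
\]
Setting $B(\gamma)=\lambda\kappa$ gives the required weak factorization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K$ is nice, then so is every member of $\E(K)$, and (2) follows from Theorem~\ref{thm:GPT}. Statement (3) is a special case of (2). Exchanging the two maps in a $K'$-factorization of $S_P$ gives a $(K')^*$-factorization of $S_{P^\circ}$, so (3) implies (4) by Theorem~\ref{thm:GPT}.

Suppose that $K$ is not nice. We may take it to be full-dimensional. Apply Proposition~\ref{prop:rigid} to the cone $K_1$ and the presentation given by Proposition~\ref{prop:test}. We obtain $K'\in\E(K_1)\subset\E(K)$ and a regular polyhedral cone $D'$ that has a presentation by $K'$ but no weak $K'$-factorization. Write $D'\cong\widehat P$ for a polytope $P$. Then $P$ has a $K'$-lift, and $P^\circ$ has no $(K')^*$-lift. So (4) fails.
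\end{proof}

\begin{corollary}\label{cor:largest}
Consider a class of cones closed under isomorphisms, finite products and linear slices. All its members have the factorization property if and only if all its members are nice.
\end{corollary}

\begin{proof}
Nice cones have the property by Theorem~\ref{thm:GPT}. A member $K$ that is not nice is not a subspace, so one of its linear slices is a ray. The class then contains $\E(K)$, and Theorem~\ref{thm:main} gives a member without the property.
\end{proof}

\begin{corollary}\label{cor:exposed}
There are a facially exposed cone $K'$ and a polytope $P$ with a $K'$-lift such that $S_P$ is not $K'$-factorizable and $P^\circ$ has no $(K')^*$-lift.
\end{corollary}

\begin{proof}
Roshchina \cite{Ros} constructed a facially exposed cone $K\subset\RR^4$ that is not nice. Faces of products are products of faces, and faces of slices are slices of faces. So all members of $\E(K)$ are facially exposed. Take a member and a polytope violating Theorem~\ref{thm:main}(4).
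\end{proof}

\section{Products of cones and cone ranks}\label{sec:products}

For a fixed cone $K$, one can measure a body $C$ by the least $N$ for which $C$ has a $K^N$-lift, or by the least $N$ for which $S_C$ is $K^N$-factorizable. Such ranks are shown to agree in \cite[Theorem~4.4]{GPT} for families that contain the faces of their members. Powers of a cone rarely form such a family. The next result shows that the ranks agree nevertheless whenever $\dim K\le3$.

\begin{theorem}\label{thm:products}
A finite product of cones, each of which is nice or has dimension at most three, has the factorization property.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:calculus}(3), the criterion in Proposition~\ref{prop:criterion} passes to products. So it is enough to treat a cone $K$ of dimension at most three that is not nice. Such a cone is not polyhedral, so it is pointed and three-dimensional. Each face other than $\{0\}$ and $K$ is isomorphic to $\RR_+$ or $\RR_+^2$, and hence to a linear slice of $K$ through its relative interior. Now apply Lemma~\ref{lem:calculus}(4) and Proposition~\ref{prop:criterion}.
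\end{proof}

The bound three is best possible by Example~\ref{ex:smooth}. The theorem covers all products of orthants, second-order cones, positive semidefinite cones and exponential cones. The exponential cone has a nonexposed ray, so it is not nice \cite[Theorem~3]{Pat}. Thus the slices in Theorem~\ref{thm:main} cannot be left out.

In higher dimension, one of the two ranks can be $1$ while the other is infinite. The proof uses the obstruction by zero patterns due to Fawzi \cite{Faw}, Averkov \cite{Ave} and Saunderson \cite{Sau}.

\begin{proposition}\label{prop:gap}
Let $C\subset\RR^4$ be a translate of $\conv\{(t,t^2,t^3,t^4):0\le t\le1\}$ with the origin in its interior. Then $C$ has a lift to $K_C\subset\RR^6$, but $S_C$ is not $K_C^N$-factorizable for any $N$.
\end{proposition}

\begin{proof}
The lift is given in Example~\ref{ex:smooth}. By Lemma~\ref{lem:calculus}(1), a factorization would give $A_i(t)\in K_C$ and $B_i(a,b)\in K_C^*$ with
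\[
\sum_{i=1}^N\ip{A_i(t)}{B_i(a,b)}=(t-a)^2(t-b)^2\qquad(t,a,b\in[0,1]).
\]
Let $Z_i(t)$ be the set of elements of $K_C^*$ that vanish at $A_i(t)$. By smoothness it is $K_C^*$, a ray, or $\{0\}$. Pass to an infinite subset of $[0,1]$ on which each $Z_i$ is either constant or takes pairwise distinct rays as values. For distinct $a,b,c$ in this subset,
\[
B_i(a,b)\in Z_i(a)\cap Z_i(b)\subset Z_i(c)\qquad\text{for all }i.
\]
This gives $(c-a)^2(c-b)^2=0$, a contradiction.
\end{proof}

\section{Applications to copositive and completely positive cones}\label{sec:applications}

Let $\COP_n$ be the cone of symmetric matrices whose quadratic forms are nonnegative on $\RR^n_+$. Its dual is the completely positive cone $\CP_n=\cone\{xx^T:x\in\RR^n_+\}$. We first justify the claims made at the start of the paper.

\begin{example}\label{ex:tetra}
A tetrahedron has a $\COP_3$-lift. Suppose that its slack matrix had a $\COP_3$-factorization. Then there would be $Y_1,\dots,Y_4\in\COP_3$ and $X_1,\dots,X_4\in\CP_3$ with $\ip{Y_i}{X_j}>0$ exactly when $i=j$.

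By Diananda's theorem \cite{Dia}, a copositive form in three variables is a nonnegative combination of squares of linear forms and products $x_ax_b$ with $a\ne b$. Replace each $Y_i$ and $X_i$ by summands that pair positively, which keeps the zero pattern. We may then assume that each $Y_i$ is such a square or product, and that $X_j=v_jv_j^T$ with $v_j\ge0$. No two $v_j$ are proportional, and no two $Y_i$ are. Two squares among the $Y_i$ would vanish at two of the $v_j$ in common, and so would be proportional. After reordering, therefore,
\[
Y_1=x_2x_3,\qquad Y_2=x_1x_3,\qquad Y_3=x_1x_2,
\]
and $Y_4$ is a square. The matrix with rows $v_1,v_2,v_3$ now has zero diagonal and positive off-diagonal entries, so its determinant is positive. Since $Y_4$ vanishes at these three vectors, $Y_4=0$, a contradiction.

Dually to Diananda's theorem, $\CP_3$ is the intersection of the positive semidefinite cone with a polyhedral cone, so it is nice. A $\CP_3$-lift of the polar tetrahedron would thus give the factorization just excluded. Hence there is no such lift.
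\end{example}

For these two families, unlike in Proposition~\ref{prop:gap}, a larger cone repairs the failure.

\begin{theorem}\label{thm:cop}
Let $(K_n)$ be either $(\COP_n)$ or $(\CP_n)$. A convex body $C$ has a $K_n$-lift for some $n$ if and only if $S_C$ is $K_N$-factorizable for some $N$. In particular, $C$ has a copositive lift if and only if $C^\circ$ has a completely positive lift.
\end{theorem}

The copositive half is close to the work of Kostyukova and Tchemisova \cite{KT} on exact duals without Slater's condition. Our proof treats both halves by means of the subdivision certificates used by Bundfuss and D\"ur \cite{BD}. We include a proof that these exist. For a quadratic form $q$, write $q(\cdot,\cdot)$ for its symmetric bilinear form.

\begin{lemma}\label{lem:cover}
If $q$ is nonnegative on a simplicial cone $\Sigma$, then $\Sigma$ is a finite union of simplicial cones of the same dimension whose generators satisfy $q(v_a,v_b)\ge0$ for all $a,b$.
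\end{lemma}

\begin{proof}
We use induction on $\dim\Sigma$, the case of dimension at most one being clear. If $q>0$ on $\Sigma\setminus\{0\}$, a sufficiently fine subdivision works by uniform continuity on a base of $\Sigma$. Otherwise choose $v\in\Sigma\setminus\{0\}$ with $q(v)=0$. For $x\in\Sigma$ we have $q(v+tx)\ge0$ for all $t>0$, so $q(v,x)\ge0$. The cone $\Sigma$ is the union of the cones $\RR_+v+G$, where $G$ runs over the facets not containing $v$. Cover each such $G$ by induction, and adjoin $v$ to each piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cop}]
Taking diagonal blocks maps $K_{n_1+\dots+n_r}$ onto $K_{n_1}\times\dots\times K_{n_r}$. By Theorem~\ref{thm:GPT} and Lemma~\ref{lem:calculus}, it therefore suffices to show that every face $F$ of $K_n$ satisfies $F\preceq G$ for some finite product $G$ of members of the family.

Let $F$ be a face of $\CP_n$. We claim that $F=\cone\{xx^T:x\in Z\}$, where $Z$ is a finite union of simplicial cones. This holds for $\CP_n$ itself. Every face is reached by a finite chain of faces, each exposed in the previous one, so it is enough to pass to exposed faces. This replaces $Z$ by $\{x\in Z:q(x)=0\}$ for a quadratic form $q$ that is nonnegative on $Z$. On each piece given by Lemma~\ref{lem:cover}, $q$ has nonnegative coefficients, so its zero set is a union of faces of that piece. This proves the claim. If $Z=\bigcup_lH_l\RR_+^{n_l}$, then $F$ is the image of $\prod_l\CP_{n_l}$ under $(X_l)_l\mapsto\sum_lH_lX_lH_l^T$, and Lemma~\ref{lem:calculus}(4) applies.

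Now let $F$ be a face of $\COP_n$, and choose $Y_0\in\ri F$. By Lemma~\ref{lem:cover}, $\RR_+^n=\bigcup_lH_l\RR_+^n$ for finitely many matrices $H_l$ such that each $H_l^TY_0H_l$ is entrywise nonnegative. With $T(Y)=(H_l^TYH_l)_l$, we have $\COP_n=T^{-1}(\prod_l\COP_n)$. Let $G_l$ be the smallest face of $\COP_n$ containing $H_l^TY_0H_l$.

A matrix with a zero diagonal entry is copositive exactly when that row is nonnegative and the complementary principal submatrix is copositive. Also, a nonnegative matrix with positive diagonal is interior to the copositive cone. It follows that $G_l\cong\COP_k\times\RR_+^s$ for some $k,s\ge0$, and $\RR_+=\COP_1$. Put $G=\prod_lG_l$. Then $T(Y_0)\in\ri G$, so $T^{-1}(G)$ is a face of $\COP_n$ with $Y_0$ in its relative interior. Thus $F=T^{-1}(G)$, and $F\preceq G$ by Lemma~\ref{lem:calculus}(4).

The last assertion follows by exchanging the two maps in a factorization.
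\end{proof}

\end{document}
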